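\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\Z}{\mathbb{Z}}

\title{Computational Universality of Envy-free and Exchange-stable Seat Arrangement Problems on Square Grids with a Fixed Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Seat Arrangement Problem}, agents who care about their neighbors are placed on the vertices of a seat graph.
If the agents fall into a fixed number of classes, the existence of an envy-free or an exchange-stable arrangement on a path is known to be decidable in polynomial time.
We show that on square grids the same setting simulates nondeterministic computation.
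Let $S$ be a set of positive integers whose unary encoding is accepted in nondeterministic linear time.
For each of the two solution concepts, we construct an integer $b$ and binary preferences among $b^2$ classes such that $N^2$ agents of each class have a solution on the $bN\times bN$ grid exactly when $N\in S$.
Hence each problem is NEXP-complete for one fixed preference matrix when $N$ is written in binary.
When the agents are listed one by one, each problem is polynomially solvable on grids for every fixed number of classes if and only if $\mathrm{E}=\mathrm{NE}$.
When the matrix is the input, it is undecidable whether some $N$ admits a solution.
\end{abstract}

\section{Introduction}

The {\em Seat Arrangement Problem} \cite{BHJ} asks how to place $n$ agents on the $n$ vertices of a {\em seat graph}.
Every agent assigns a value to every other agent, and his utility is the total value of his neighbors.
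He {\em envies} another agent if trading seats with that agent would raise his utility.
An arrangement is {\em envy-free} if there is no envy at all, and {\em exchange-stable} if there is no mutual envy.
We write EFA and ESA for the two existence problems.

Both problems are NP-complete on paths and cycles \cite{BCW,CCR}.
Kawase and Miyazaki \cite{KM} proved the same for $\ell\times m$ grids, which model classrooms, for every $\ell\ge2$.
They asked which conditions on preferences make the problems on grids tractable.
A natural candidate is the condition that works for a single row.
Berriaud et al.~\cite{BCW} solve both problems on paths in polynomial time when the agents come from a fixed number of {\em classes} of interchangeable agents.
The reductions of \cite{KM} say nothing about this case, because their number of classes grows with the input.

{\bf Our contributions.}
We determine the complexity of EFA and ESA on grids for every sufficiently large fixed number of classes.
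Our main results, Theorems \ref{thm:ef} and \ref{thm:es}, concern a very restricted setting: the grid is a square, all values are 0 or 1, and all classes have the same size.
Once the preferences among $b^2$ classes are fixed, such an instance is described by one number $N$, with $N^2$ agents in each class.
We prove that, for either problem, the set of yes-instances $N$ can be any set whose unary encoding is accepted in nondeterministic linear time.
For example, there are binary preferences for which an exchange-stable arrangement exists exactly when $N$ is prime.
This has three consequences for each of EFA and ESA.
\begin{itemize}
\item For one fixed binary preference matrix, the problem is NEXP-complete when $N$ is written in binary (Theorem \ref{thm:nexp}).
\item Suppose that the input lists all agents. The problem is polynomially solvable on grids for every fixed number of classes if and only if $\mathrm{E}=\mathrm{NE}$. If $\mathrm{E}\ne\mathrm{NE}$, then for every sufficiently large fixed number of classes it is neither in P nor NP-complete (Theorem \ref{thm:ene}).
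\item Given a binary preference matrix, it is undecidable whether some $N$ is a yes-instance, and also whether every $N$ is (Theorem \ref{thm:undec}).
\end{itemize}
In contrast, a fixed number of classes does give a polynomial-time algorithm on grids with $O(\log n)$ rows (Proposition \ref{prop:dp}).
The number of classes in our constructions is very large, and we have not tried to reduce it.

We encode computations by tilings, which is a classical idea, but three obstacles are specific to seating.
First, every agent must be seated, so the number of copies of each tile is fixed before the computation is known, and equal class sizes leave no special tiles for the boundary.
We store unused tiles in isolated seats and detect the boundary by counting.
Second, agents cannot tell directions apart, so we must prevent a pattern from folding onto itself.
Third, a defect violates exchange-stability only if envy is mutual, and binary preferences do not allow the large penalties used in \cite{KM}.
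We add random preferences among the classes, pruned so that a correct tiling has no blocking pair while every defect leads to one.

{\bf Related work.}
Bodlaender et al.~\cite{BHJ} introduced the model and gave the first hardness results.
Ceylan et al.~\cite{CCR} classify its parameterized complexity for several classes of seat graphs.
Berriaud et al.~\cite{BCW} also study which numbers of classes and values guarantee exchange-stability on paths and cycles.
Aziz et al.~\cite{ALSV} allow exchanges only between neighbors, and Glitzner \cite{Gl} studies a different stability notion in which the seat graph may be designed.

Berger \cite{Berger} proved that tiling the plane is undecidable, and van Emde Boas \cite{vEB} surveys bounded versions.
The closest result to ours is due to Gottesman and Irani \cite{GI}: for a fixed tile set, tiling an $N\times N$ square with prescribed corners is NEXP-complete when $N$ is written in binary.
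There, each tile may be used any number of times.
The link between unary problems and the question $\mathrm{E}=\mathrm{NE}$ goes back to Book \cite{Book}.
In Section \ref{sec:ef} we borrow from \cite{KM} the device of filling the neighborhood of an agent with agents who like only him, and we use a random covering argument of Alon \cite{Alon}.

\section{Preliminaries}

An instance consists of $n$ agents, a seat graph with $n$ vertices, and a rational value $p_a(a')$ for all distinct agents $a,a'$.
An {\em arrangement} is a bijection from agents to seats.
The {\em utility} $u(a)$ is the sum of $p_a(a')$ over the neighbors $a'$ of $a$.
Agent $a$ {\em envies} $a'$ if exchanging their seats strictly increases $u(a)$.
Two agents who envy each other form a {\em blocking pair}.
EFA asks for the existence of an arrangement without envy, and ESA for one without a blocking pair.

An instance with $k$ {\em classes} comes with a partition of the agents into $k$ sets and a $k\times k$ {\em class matrix} $P$, such that $p_a(a')=P(x,x')$ whenever $a$ is in class $x$ and $a'$ is in class $x'$.
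The matrix is {\em binary} if its entries are 0 or 1, and then $x$ {\em likes} $x'$ if $P(x,x')=1$.
Unless stated otherwise, the input lists all agents.
If $P$ has $b^2$ classes and $N\ge1$, we write $I(P,N)$ for the instance on the $bN\times bN$ grid with $N^2$ agents in each class.

A set $S$ of positive integers is a {\em linear-time set} if a nondeterministic multitape Turing machine accepts $\{1^N\mid N\in S\}$ in $O(N)$ steps.
The classes E and NE are deterministic and nondeterministic time $2^{O(t)}$ on inputs of length $t$.
By padding, $\mathrm{P}=\mathrm{NP}$ implies $\mathrm{E}=\mathrm{NE}$, which implies $\mathrm{EXP}=\mathrm{NEXP}$.

We first record that the approach of \cite{BCW} extends to narrow grids.

\begin{proposition}\label{prop:dp}
For a fixed number of classes, EFA and ESA on an $\ell\times m$ grid can be solved in time $2^{O(\ell)}$ times a polynomial in the input size.
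\end{proposition}

\begin{proof}
Let the type of a seat be the class of its occupant together with the multiset of classes of his neighbors.
There are constantly many types.
Whether one agent envies another depends only on their types and on whether they are adjacent.
Hence envy-freeness, exchange-stability and the class sizes are determined by the number of seats of each type and the number of edges between each two types.
These counts have $n^{O(1)}$ joint values.
The attainable ones are found by dynamic programming over the columns, where a state consists of the counts so far and the classes in the last three columns.
\end{proof}

From now on, the seats of the $\ell\times\ell$ grid are $\{0,\dots,\ell-1\}^2$, and $e_1=(1,0)$ and $e_2=(0,1)$ point right and up.
The elements of $\Z_q^2$ are called {\em addresses}.
Two addresses are {\em adjacent} if they differ by $\pm e_1$ or $\pm e_2$, and distances between addresses are measured in this graph.

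\begin{proposition}\label{prop:rigid}
Let $q\ge5$ and $\ell\ge2$.
Suppose that $\varphi$ maps the $\ell\times\ell$ grid to $\Z_q^2$, that adjacent seats have adjacent images, and that distinct seats with a common neighbor have distinct images.
Then, after rotating or reflecting the grid, $\varphi(v)=v+z_0$ for some $z_0$ and all $v$.
\end{proposition}

\begin{proof}
Each unit square of the grid is mapped bijectively onto a 4-cycle, and for $q\ge5$ every 4-cycle of $\Z_q^2$ is a unit square.
So we may assume that $\varphi$ agrees with a translation on one unit square.
Two unit squares sharing an edge have different images by the last hypothesis, and an edge of $\Z_q^2$ lies in exactly two unit squares.
Hence the agreement spreads from each square to the next.
\end{proof}

We now define the source of our reductions.
A {\em $(q,w)$-system} consists of $w$ {\em tiles} for each address in $\Z_q^2$, and a symmetric {\em compatibility} relation that holds only between tiles with adjacent addresses.
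A {\em tiling} of the grid puts a tile on each seat so that adjacent seats carry compatible tiles and, for some $z_0$, the tile on every seat $v$ has address $v+z_0$.
It is {\em aligned} if $z_0=0$, and {\em uniform} if all $wq^2$ tiles are used equally often.

\begin{proposition}\label{prop:tiling}
For every linear-time set $S$ there is an integer $H$ such that, for every $q\ge3$, some $(q,H^2)$-system has the following properties for all $N\ge1$.
If $N\in S$, the $HqN\times HqN$ grid has an aligned uniform tiling.
If $N\notin S$, it has no uniform tiling.
\end{proposition}

In such a uniform tiling each tile is used $N^2$ times.
It will be essential that $H$ does not depend on $q$.

\begin{proof}
The first two steps do not involve addresses.
Given an alphabet and rules saying which symbol may follow which in directions $e_1$ and $e_2$, a {\em picture} is a square array that obeys the rules.

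{\bf Step 1. Computations.}
We construct an alphabet $D$ with rules, and a subset of $D$ for each of the four borders of a square, such that $N\in S$ if and only if there is an $8N\times8N$ picture whose borders use only symbols from the respective subsets.
This is a variant of the standard tableau construction.

Take a machine for the linear-time set $\{8N\mid N\in S\}$ and regard each tape as two stacks.
By tape compression, we may assume that the input $1^g$ is initially the content of one stack, that no stack ever holds more than $g$ symbols, and that the machine makes exactly $cg$ steps, idling after it halts.
Record a computation in a table with rows $0,\dots,cg$ and columns $1,\dots,g$.
Cell $i$ of row $j$ holds the $i$th symbol from the top of each stack at time $j$, together with the state and the next transition.
Add columns $0$ and $g+1$ filled with $\bot$.
A step shifts each stack by at most one cell, and every cell knows the transition.
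So the legality of the steps can be checked on windows of two rows and three columns.

Let $D$ consist of the locally legal windows of $c+1$ rows and three columns whose middle column is free of $\bot$.
Horizontally consecutive windows must overlap in two columns, and vertically consecutive ones in one row.
On the left and right borders we require the outer column to consist of $\bot$.
On the bottom border we require the initial cell content in the first row, and on the top border an accepting state in the last row.
The $g\times g$ pictures with these borders are exactly the tables of accepting computations on $1^g$.

{\bf Step 2. Replacing borders by frequencies.}
We construct an alphabet $D'$ with rules, partitioned into 64 {\em colors}, such that $N\in S$ if and only if some $8N\times8N$ picture uses every color $N^2$ times.

A symbol of $D'$ consists of a symbol of $D$, two residues $r_1,r_2\in\Z_4$, and one {\em label} in $\{1,2,3,4\}$ for each border.
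The $D$-components obey the old rules.
A step in direction $e_i$ increases $r_i$ by one and preserves the other residue.
The labels for the left and right borders are constant in each column, and the other two are constant in each row.
When we move toward a border, two consecutive labels for that border must be one of
\[
11,\quad 12,\quad 23,\quad 33,\quad 34.
\]
Label 4 is permitted only if the $D$-component lies in the subset for that border.
Each label defines two bits, which indicate membership in $\{1,2\}$ and in $\{1,4\}$.
Thus each column has four bits $\alpha_0,\dots,\alpha_3$ and each row has four bits $\beta_0,\dots,\beta_3$.
The color of a symbol is $(r_1,r_2,\alpha_{r_2},\beta_{r_1})$.

If $N\in S$, take a picture from Step 1 and use the label word $1^{4N-1}\,2\,3^{4N-1}\,4$ toward each border.
The letters 2 and 4 are at places that are congruent modulo 4.
So each column bit equals 1 on exactly $N$ of the $2N$ columns of each residue, and likewise for rows.
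Hence every color occurs $N^2$ times.

Conversely, suppose that every color occurs $N^2$ times.
For each $r$, exactly $8N^2$ cells have $r_2=r$ and $\alpha_r=1$.
Since $2N$ rows have $r_2=r$, the bit $\alpha_r$ equals 1 on exactly half of the columns.
The same holds for the row bits.
So each label word has letters both in $\{1,2\}$ and in $\{3,4\}$, and therefore contains exactly one 2.
Its two bits are 1 equally often, so it also contains a 4, which can only be its last letter.
Thus the $D$-components satisfy all four border conditions, and $N\in S$.

{\bf Step 3. Making all frequencies equal.}
Let $h=18|D'|+1$ and $H=8h$.
We call the elements of $\Z_{Hq}^2$ {\em positions}.
The address of a position is its residue modulo $q$, so each address has $H^2$ positions.
A position is a {\em wire position} if at least one coordinate is divisible by $hq$, and a {\em node} if both are.
There are 64 nodes, all with address $(0,0)$.

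For each wire position $p$ and each $d\in D'$, create a {\em wire tile} $(p,d)$ with the address of $p$.
Partition these tiles into {\em pools} as follows.
The tiles of a wire position that is not a node form one pool.
For each color, the tiles $(p,d)$ such that $p$ is a node and $d$ has that color form one pool.
Thus each address has as many pools as wire positions.

For each pool $\Pi$, select $|\Pi|-1$ positions with the address of $\Pi$, called the {\em holes} of $\Pi$.
We require that the $3\times3$ square centered at a hole contain no wire position and no other hole.
This can be done greedily.
Indeed, an address has at most $128h$ wire positions, and hence at most $128h|D'|$ wire positions and holes together.
So at most $9\cdot128h|D'|<H^2$ positions with a given address are ever excluded.
Every remaining position is {\em plain} and gets a single {\em plain tile}.
Each tile now has a position, no tile has a hole as its position, and each address has exactly $H^2$ tiles.

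Let $e\in\{\pm e_1,\pm e_2\}$.
Compatibility is the symmetric relation generated by the following two cases.
\begin{itemize}
\item[(a)] The position of $t'$ is the position of $t$ plus $e$.
If both are wire tiles, say $(p,d)$ and $(p+e_i,d')$ in some order, we also require that $d'$ may follow $d$ in direction $e_i$ when $p+e_i$ is a node, and that $d'=d$ otherwise.
\item[(b)] The tile $t$ is plain, its position plus $e$ is a hole of a pool $\Pi$, and $t'\in\Pi$.
\end{itemize}

Suppose that $N\in S$, and give each seat $v$ the position $v\bmod Hq$.
Write a picture from Step 2 on the nodes, copy its symbols to the right and upward along the wires, and put the plain tiles on their positions.
So far every wire tile is used at most $N^2$ times, and every pool exactly $N^2$ times in total.
The missing $(|\Pi|-1)N^2$ copies of the tiles of $\Pi$ exactly fill the seats of its holes.
This is an aligned uniform tiling.

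Conversely, consider a uniform tiling.
Call a seat $v$ a {\em store} if some neighbor $v-e$ carries a plain tile whose position plus $e$ is a hole $p$.
Then $v$ carries a tile from the pool of $p$.
The other seats of the $3\times3$ square centered at $v$ form a connected subgraph, even if $v$ is on the boundary, and the eight positions around $p$ are plain.
By (a), each such seat $v+\delta$ therefore carries the plain tile of position $p+\delta$.
In particular, $p$ is determined by $v$.

Put $\psi(v)=p$ for a store, and otherwise let $\psi(v)$ be the position of the tile on $v$.
We have just shown that $\psi(v+e)=\psi(v)+e$ on edges at a store.
This also holds on all other edges, where only (a) can apply.
Hence $\psi$ is a translation, and it takes every value $N^2$ times.
The seats mapped to nodes form an $8N\times8N$ array, and by (a) their symbols form a picture.
Of the $|\Pi|N^2$ tiles placed from a color pool $\Pi$, exactly $(|\Pi|-1)N^2$ are in stores.
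So every color occurs $N^2$ times in the picture, and $N\in S$.
\end{proof}

\section{Envy-freeness}\label{sec:ef}

\begin{theorem}\label{thm:ef}
For every linear-time set $S$ there is a binary class matrix $P$ with a square number of classes such that, for all $N\ge1$, the instance $I(P,N)$ has an envy-free arrangement if and only if $N\in S$.
The matrix can be computed from a machine for $S$ and its time bound.
\end{theorem}

\begin{proof}
Take $H$ from Proposition \ref{prop:tiling}, put $w=H^2$, and take the $(q,w)$-system for a $q$ that is sufficiently large in terms of $w$.
For each tile $t$ with address $z$ and each $\varepsilon\in\{0,1\}^2$, introduce a class $(t,\varepsilon)$ with address $2z+\varepsilon\in\Z_{2q}^2$.
There are $(2Hq)^2$ classes.
An agent has the address of his class, so each address has $M=wN^2$ agents.

A pair of classes is {\em allowed} if their addresses differ by $(\pm1,\pm1)$, or if they differ by $\pm2e_1$ or $\pm2e_2$ and the two tiles are compatible.
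All other pairs, including a class paired with itself, are {\em forbidden}.
A set of classes is {\em scattered} if it contains no allowed pair.

There are $r=O(\log q)$ scattered sets such that every forbidden pair is contained in one of them, where the constant depends on $w$.
To see this, mark each class independently with probability $1/2$, and keep the marked classes that have no marked allowed partner.
The result is scattered.
A class has at most $8w$ allowed partners, so a given forbidden pair is kept with probability at least $2^{-2-16w}$.
Independent repetition and a union bound give the assertion.

We write the coordinates of addresses as $0,\dots,2q-1$, and may assume $30r+10\le2q$.
Let $o_j=(q,10j)$ for $1\le j\le3r$, and assign each of the $r$ scattered sets to three indices $j$.
Let $Y_j$ consist of all classes with address $o_j+e_1$, together with those classes of the assigned set whose addresses are at distance at least 4 from $o_j$.
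Then $Y_j$ is scattered.
Every address is within distance 3 of at most one $o_j$, so every forbidden pair is still contained in some $Y_j$.
Table \ref{table:ef} defines $P$.
A suitable $q$ and suitable sets can be found by exhaustive search.

\begin{table}[ht]
\centering
\begin{tabular}{c|c}\hline\hline
address of the class & liked classes \\ \hline
$o_j$ & those in $Y_j$ \\ \hline
$o_j\pm e_2$ & all with address $o_j$ \\ \hline
$(i,i')$ with $i<q$ & all with address $(i+1,i')$ \\ \hline
$(i,i')$ with $i>q$ & all with address $(i-1,i')$ \\ \hline
any other $(q,i')$ & none \\ \hline
\end{tabular}
\caption{Class matrix $P$ for envy-freeness}\label{table:ef}
\end{table}

Suppose that $N\in S$, and let $\tau$ be an aligned uniform tiling.
Put an agent of class $(\tau(v),\varepsilon)$ on seat $2v+\varepsilon$.
Every agent who likes some class has a liked neighbor in his own $2q\times2q$ block.
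Any two neighbors of a seat form an allowed pair, and each class likes a scattered set.
So an exchange with a non-neighbor gives utility at most 1.
After an exchange with a neighbor, the new neighbors of an agent have distinct addresses within distance 2 of his own, and he likes classes of at most one such address.
Again his utility is at most 1.
Hence the arrangement is envy-free.

For the opposite direction, consider an envy-free arrangement of $I(P,N)$.
An agent who likes some class has a liked neighbor, since otherwise he envies a neighbor of a liked agent.

We first show that any two agents with a common neighbor form an allowed pair.
Each of the $4M$ agents with an address adjacent to $o_j$ sits next to one of the $M$ agents with address $o_j$.
Degrees are at most four, so each of them sits next to exactly one such agent, and the agents with address $o_j$ have no other neighbors.
The total utility of the latter is therefore $M$, so each has utility 1.
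If some agent had two neighbors with classes in $Y_j$, then an agent with address $o_j$ would envy him, because $Y_j$ contains no class with address $o_j$.
The assertion follows, since the sets $Y_j$ cover all forbidden pairs.
In particular,
\begin{equation}\label{eq:two}
\text{any two neighbors of an agent have addresses at distance exactly 2.}
\end{equation}

Next, let $z=(i,i')$ with $i<2q-1$.
By Table \ref{table:ef}, every agent with one of the addresses $z$ and $z+e_1$ has a neighbor with the other: this holds for all agents of $z$ if $i<q$, and for all agents of $z+e_1$ if $i\ge q$.
By \eqref{eq:two}, these neighbors are distinct.
Both addresses have $M$ agents, so the statement holds in both directions.

We claim that adjacent agents have adjacent addresses.
An agent with address $z=(i,i')$ and $0<i<2q-1$ has neighbors with addresses $z+e_1$ and $z-e_1$.
By \eqref{eq:two}, any further neighbor has address $z\pm e_2$.
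It remains to consider two adjacent agents whose first coordinates both lie in $\{0,2q-1\}$.
Suppose that one has address $(0,i')$; the case $(2q-1,i')$ is symmetric.
He has a neighbor with address $(1,i')$.
By \eqref{eq:two}, the other agent has address $(0,i'\pm1)$ or $(2q-1,i')$, as required.

By Proposition \ref{prop:rigid}, we may now assume that the agent on seat $v$ has address $v+z_0$.
The agents with $\varepsilon=(0,0)$ form an $HqN\times HqN$ array with spacing two.
Consecutive ones have a common neighbor, so their tiles are compatible.
These tiles form a uniform tiling, and hence $N\in S$.
\end{proof}

\section{Exchange-stability}

\begin{theorem}\label{thm:es}
For every linear-time set $S$ there is a binary class matrix $P$ with a square number of classes such that, for all $N\ge1$, the instance $I(P,N)$ has an exchange-stable arrangement if and only if $N\in S$.
The matrix can be computed from a machine for $S$ and its time bound.
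\end{theorem}

\begin{proof}
Take $H$ from Proposition \ref{prop:tiling}, put $w=H^2$, and take the $(q,w)$-system for an even $q$ that is sufficiently large in terms of $w$.
The classes are the $(Hq)^2$ tiles.
Again each address has $M=wN^2$ agents.
Let $L(x)$ be the set of classes compatible with $x$.
It splits into four possibly empty {\em sides}, one for each adjacent address.
For a set $X$ of classes, let $L[X]=X\cup\bigcup_{x\in X}L(x)$.
An address, or a class with this address, is {\em outer} if one of its coordinates is $0$ or $q-1$, and {\em inner} otherwise.

We first choose an auxiliary digraph $R$ on the classes.
Each ordered pair whose addresses are at distance at least 4 becomes an arc independently with probability $1/2$.
A {\em probe} is a pair $(X,W)$ of sets of at most $4w$ classes each.
Its {\em zone} is the set of addresses within distance 2 of the address of a class in $X\cup W$.
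Two probes $(X,W)$ and $(X',W')$ are {\em linked} if their zones are disjoint and the arcs of $R$ between $L[X\cup W]$ and $L[X'\cup W']$, in both directions, are exactly
\[
(X\times W')\cup(X'\times W).
\]
Probes with disjoint zones are linked with probability at least $\rho=2^{-2(8w(4w+1))^2}$.
Within a family of probes with pairwise disjoint zones, these events are independent.
Let $K_z$ be the set of classes with address $z$, and define the probes
\[
T_z^0=(K_z,K_z),\qquad T_z^1=\Bigl(K_z,\bigcup_{z'\text{ adjacent to }z}K_{z'}\Bigr).
\]
We fix $R$ with the following two properties.
\begin{itemize}
\item[(R1)] In every list of $2q$ probes with pairwise disjoint zones, one of the first $q$ is linked with one of the last $q$.
\item[(R2)] For every probe and each $i\in\{0,1\}$, there are at least $\rho q^2/100$ addresses $z$ such that the probe is linked with $T_z^i$.
\end{itemize}
Both hold with probability tending to 1 as $q$ grows.
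Indeed, there are $q^{O(w)}$ probes, so (R1) fails with probability at most $q^{O(wq)}(1-\rho)^{q^2}$.
For (R2), a lattice of spacing 7 gives $(1-o(1))q^2/49$ probes $T_z^i$ whose zones are disjoint from one another and from the zone of the given probe.
By the Chernoff bound, each probe fails with probability $e^{-\Omega(\rho q^2)}$, and a union bound applies.

Say that a class $x$ {\em covets} a class $x'$ if either $x$ is inner and $R$ has arcs from $x$ into at least three sides of $L(x')$, or $x$ is outer and $R$ has an arc from $x$ into $L(x')$.
Table \ref{table:es} lists the cases in which $x$ likes $y$; all other entries of $P$ are 0.
Of two compatible classes, exactly one likes the other.
No class likes itself, and no two classes like each other.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{11cm}}\hline\hline
kind & condition for $x$, with address $z$, to like $y$ \\ \hline
short & the coordinate sum of $z$ is even, $y\in L(x)$, and $y$ has address $z\pm e_1$ \\ \hline
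short & the coordinate sum of $z$ is odd, $y\in L(x)$, and $y$ has address $z\pm e_2$ \\ \hline
long & $(x,y)\in R$, $(y,x)\notin R$, and there is no $x'\in L(y)$ such that $x$ and $x'$ covet each other \\ \hline
\end{tabular}
\caption{Class matrix $P$ for exchange-stability}\label{table:es}
\end{table}

Suppose that $N\in S$, and seat the agents according to an aligned uniform tiling.
Every agent has utility at least 1.
Agents of inner classes are not on the boundary, so they have utility 2.
Consider agents $a,a'$ with classes $x,x'$ and addresses $z,z'$.

{\bf\boldmath Case 1. $a$ and $a'$ are neighbors.}
After the exchange, the neighbors of $a$ other than $a'$ have addresses at distance 2 from $z$.
So $a$ gets at most 1 and does not envy $a'$.

{\bf\boldmath Case 2. They are not neighbors, and $z,z'$ are at distance at most 2.}
Only short likes matter after the exchange, so each agent gets at most 2.
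If $a$ envies $a'$, then $a'$ has neighbors with both addresses $z+e$ and $z-e$ to which the short likes of $x$ point.
This forces $z'=z$.
Then $a'$ already has utility 2 and does not envy $a$.

{\bf\boldmath Case 3. $z$ and $z'$ are at distance at least 3.}
Only long likes matter after the exchange.
The neighbors of $a'$ lie in distinct sides of $L(x')$, so if $a$ envies $a'$, then $x$ covets $x'$.
If the envy is mutual, then $x$ and $x'$ covet each other.
But then $x$ likes no class in $L(x')$ by Table \ref{table:es}, a contradiction.

Hence the arrangement is exchange-stable.
For the opposite direction, we need to know that enough arcs of $R$ become likes.

\begin{claim}\label{cl:link}
Let $(\{x\},W)$ be linked with $(X',W')$.
Suppose that all classes in $X'$ are inner, that $W$ meets at most two sides of $L(x)$, and that $x\notin W$ or $X'\cap W'=\emptyset$.
Then $x$ likes every class in $W'$, and every class in $X'$ likes every class in $W$.
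\end{claim}

\begin{proof}
Put $U=L[\{x\}\cup W]$ and $U'=L[X'\cup W']$.
By the last hypothesis, no arc between $U$ and $U'$ has its reverse in $R$.
All arcs from $U'$ into $L(x)$ start at inner classes and end in $W$, so no class in $U'$ covets $x$.
For $y\in W'$ we have $L(y)\subseteq U'$, and hence $x$ likes $y$.
Now let $x'\in X'$ and $y\in W$.
A class in $L(y)\subseteq U$ that covets $x'$ has an arc into $U'$, so it must be $x$.
Since $x'$ does not covet $x$, the class $x'$ likes $y$.
\end{proof}

Fix an exchange-stable arrangement of $I(P,N)$.
For an agent $a$ of class $x$, call a neighbor a {\em twin} if his class is $x$, {\em proper} if his class is in $L(x)$, and {\em wild} otherwise.
Let $g(a)$ be the number of neighbors that are not twins.
Choose two sides of $L(x)$ that together contain the most neighbors of $a$.
Let $s(a)$ be the number of neighbors that are wild or lie in these two sides, and let $W(a)$ be the set of their classes.
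The liked proper neighbors lie in two sides, so
\begin{equation}\label{eq:s}
u(a)\le s(a)\qquad\text{and}\qquad g(a)/2\le s(a).
\end{equation}
The second inequality is tight only if there is no wild neighbor and all four sides contain equally many neighbors.
This leaves two possibilities.
Either all neighbors are twins, and we call $a$ {\em pure}, or there is one neighbor in each side, and we call $a$ {\em perfect}.
A pure agent has $u(a)=0$, and a perfect agent has $u(a)=s(a)=2$.

Call a set of agents {\em small} if it has size $O(qM)$.
Here and in the rest of the proof, the hidden constants are absolute.
An agent is {\em central} if his class is inner and his seat has degree four.
The grid has side length $q\sqrt M$, so at most $8qM$ agents are not central.

\begin{claim}\label{cl:small}
Let $A_1$ and $A_2$ be sets of central agents such that $u(a)\le3$ and $u(a')<s(a)$ for all $a\in A_1$ and $a'\in A_2$.
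Then one of them has at most $2\cdot65^2qM$ elements.
\end{claim}

\begin{proof}
Let $Z(a)$ be the set of addresses within distance 2 of the address of $a$ or of one of his neighbors.
Then $|Z(a)|\le65$, and each address lies in $Z(a)$ for at most $65M$ agents $a$.
If both sets are larger than stated, we can greedily choose $q$ agents from each so that the $2q$ sets $Z(a)$ are pairwise disjoint.
To a chosen $a\in A_1$ of class $x$, assign the probe $(\{x\},W(a))$.
To a chosen $a'\in A_2$ of class $x'$, assign $(\{x'\},W')$, where $W'$ is the set of classes of his neighbors.
By (R1), the probes of some such $a$ and $a'$ are linked.
These agents are not neighbors, and $x\notin W(a)$.
By Claim \ref{cl:link}, their exchange gives $a$ utility 4 and $a'$ utility at least $s(a)$.
So they form a blocking pair, a contradiction.
\end{proof}

We now recover a tiling in four steps.

{\bf Step 1. Almost all agents are pure, or almost all are perfect.}
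For $j=1,\dots,4$, apply Claim \ref{cl:small} with both sets equal to the set of central agents with $u(a)<s(a)=j$.
It follows that the set of agents with $u(a)<s(a)$ is small.
There are no mutual likes, so an edge contributes at most 1 to the total utility, and an edge between twins contributes 0.
Thus $\sum_a u(a)\le\sum_a g(a)/2$, and
\[
\sum_a\bigl(s(a)-g(a)/2\bigr)\le\sum_a\bigl(s(a)-u(a)\bigr)=O(qM).
\]
By \eqref{eq:s}, each term on the left is nonnegative, and it is at least $1/2$ unless $a$ is pure or perfect.
So all agents outside a small set are pure or perfect.
Apply Claim \ref{cl:small} again, with the central perfect agents as $A_1$ and the central pure agents as $A_2$.
One of these sets is small, and we call the members of the other {\em witnesses}.

The agents who are not witnesses form a small set, and each address has $M$ agents.
Hence only $O(q)$ addresses have no witness.
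For large $q$ this is less than $\rho q^2/100$, whatever $N$ is.
By (R2), for each $i\in\{0,1\}$,
\begin{equation}\label{eq:witness}
\text{every probe is linked with $T_z^i$ for the address $z$ of some witness.}
\end{equation}

{\bf Step 2. The witnesses are perfect.}
Suppose that they are pure.
Since the grid is connected, some agent $a$ of a class $x$ has a neighbor of a class $y\ne x$.
We may assume that $x$ does not like $y$, so $u(a)\le3$.
By \eqref{eq:witness}, the probe $(\{x\},\{y\})$ is linked with $T_z^0$, where $z$ is the address of a witness $a'$.
The four neighbors of $a'$ have address $z$, so $a$ is not among them.
By Claim \ref{cl:link}, the exchange gives $a$ utility 4 and raises the utility of $a'$ from 0 to at least 1.
This is a contradiction.

{\bf Step 3. Defects create blocking pairs.}
Call an agent {\em regular} if all his neighbors are proper and have distinct addresses.
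We show that every agent $a$ with at least three neighbors and $u(a)\le3$ is regular.
Otherwise, $a$ has a neighbor who is not proper, or two neighbors in the same side.
In either case he has three neighbors whose set $W$ of classes meets at most two sides of $L(x)$, where $x$ is his class.
By \eqref{eq:witness}, the probe $(\{x\},W)$ is linked with $T_z^1$, where $z$ is the address of a witness $a'$.
The four neighbors of $a'$ have addresses adjacent to $z$, so $a$ is not among them.
By Claim \ref{cl:link}, the exchange gives $a$ utility 4 and raises the utility of $a'$ from 2 to at least 3.
This is again a contradiction.

{\bf Step 4. All agents are regular.}
By Step 3, an irregular agent sits in a corner of the grid or has utility 4.
No two such agents are adjacent, because there are no mutual likes and the neighbors of a corner have degree three.
So every edge has a regular end.
Hence adjacent agents always have compatible classes, and only short likes contribute to utilities.

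Suppose that an agent $a$ with address $z$ has utility 4.
His neighbors are regular, and their addresses lie in $\{z+e,z-e\}$ for some $e\in\{e_1,e_2\}$.
Consider a unit square with agents $a,d,c,d'$ in cyclic order.
Since $d$ is regular, the address of $c$ is not $z$.
But $z$ is the only address adjacent to both $z+e$ and $z-e$.
So $d$ and $d'$ have the same address, and $c$ is irregular.
Thus all four agents diagonally next to $a$ are irregular.
At most one of them sits in a corner, and the others have utility 4.
Therefore some neighbor of $a$ is adjacent to three agents of utility 4.
This is impossible, since a regular agent is liked by at most two of his neighbors.

So all agents outside the corners are regular.
The two neighbors of a corner have another common neighbor, who is regular, so the corner agents are regular as well.

By Proposition \ref{prop:rigid}, after rotating or reflecting the grid, the classes of the agents form a tiling.
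It is uniform, and hence $N\in S$.
Finally, the lower bound on $q$ is computable from $w$, and a digraph satisfying (R1) and (R2) can be found by exhaustive search.
\end{proof}

\section{Complexity and Undecidability}

\begin{theorem}\label{thm:nexp}
For each of EFA and ESA, there is a binary class matrix $P^*$ such that deciding whether $I(P^*,N)$ is a yes-instance, given $N$ in binary, is NEXP-complete.
\end{theorem}

\begin{proof}
An arrangement can be guessed and checked in time polynomial in $N$, so the problem is in NEXP.
Let $\Lambda$ be the set of encodings of triples $(\mathcal M,y,t)$, with $t$ in binary, such that the nondeterministic one-tape machine $\mathcal M$ accepts $y$ within $t$ steps.
For some integer $c$, membership of a string $\sigma$ in $\Lambda$ can be verified in nondeterministic time $O(2^{c|\sigma|})$.
Every language in NEXP reduces to $\Lambda$ in polynomial time.
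For a language in NE, the reduction increases lengths only linearly.

Let $N(\sigma)$ be the number with binary expansion $1\sigma10^{c|\sigma|}$, and let $S=\{N(\sigma)\mid\sigma\in\Lambda\}$.
On input $1^N$, a machine can compute $N$ in binary with a counter, recover $\sigma$, and verify $\sigma\in\Lambda$, all in $O(N)$ steps.
So $S$ is a linear-time set.
Let $P^*$ be the matrix given by Theorem \ref{thm:ef} or Theorem \ref{thm:es}.
Then $\sigma\mapsto N(\sigma)$ is the required reduction.
\end{proof}

\begin{theorem}\label{thm:ene}
Suppose that the input lists all agents.
For each of EFA and ESA, with $P^*$ as constructed above, the following are equivalent.
\begin{itemize}
\item[(i)] The problem is polynomially solvable on the instances $I(P^*,N)$.
\item[(ii)] For every fixed $k$, it is polynomially solvable on all instances with $k$ classes whose seat graph is an $\ell\times m$ grid, where $\ell$ and $m$ are part of the input.
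\item[(iii)] $\mathrm{E}=\mathrm{NE}$.
\end{itemize}
Moreover, unless $\mathrm{P}=\mathrm{NP}$, the problem in (ii) is not NP-hard under many-one reductions for any fixed $k$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).
The instance $I(P^*,N(\sigma))$ can be written down in time $2^{O(|\sigma|)}$.
So (i) implies $\Lambda\in\mathrm{E}$, and hence (iii).

Now fix $k$.
The {\em summary} of an instance consists of $\ell$, $m$ and the class sizes in binary, and, for each class, the weak order that its values induce on the multisets of at most four classes.
It has $O(\log n)$ bits, is computable in polynomial time, and determines the answer.
Given a summary, we can guess an arrangement and check it in time polynomial in $\ell m$, so this is a problem in NE.
Under (iii) it is solvable in time $2^{O(\log n)}$, which proves (ii).

Encoding the summary in unary gives a polynomial-time reduction to a language over a one-letter alphabet.
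Berman \cite{Berman} proved that if such a language is NP-hard under many-one reductions, then $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\begin{theorem}\label{thm:undec}
For each of EFA and ESA, given a binary class matrix $P$ with a square number of classes, it is undecidable whether $I(P,N)$ is a yes-instance for some $N$.
It is also undecidable whether $I(P,N)$ is a yes-instance for all $N$.
\end{theorem}

\begin{proof}
For a deterministic Turing machine, let $S$ be the set of all $N\ge1$ such that the machine halts on the empty input within $N$ steps.
Both $S$ and its complement are linear-time sets, with computable machines and time bounds.
Compute matrices for them by Theorem \ref{thm:ef} or Theorem \ref{thm:es}.
The first has some yes-instance if and only if the machine halts.
The second has only yes-instances if and only if the machine never halts.
\end{proof}

\section{Conclusion}

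We showed that, unless $\mathrm{E}=\mathrm{NE}$, fixing the number of classes does not in general make EFA or ESA tractable on grids, even for square grids, binary preferences and classes of equal size.
It remains open how small the number of classes can be in this statement.
It would also be interesting to know whether the bound of $O(\log n)$ rows given by Proposition \ref{prop:dp} is the limit of polynomial solvability.

\end{document}
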